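\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{RBF Kernel $k$-means Has Superpolynomial Smoothed Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The speed of $k$-means is commonly explained by a theorem of Arthur, Manthey and R\"oglin: after a small Gaussian perturbation of the data, the longest run of the algorithm has polynomial expected length. We show that this fails for kernel $k$-means with the RBF kernel. Fix $k\ge3$ and $\eta>0$, and let $(\log n)^{200}\le d\le n^{c(\eta)}$. There are $n$ points in $[0,1]^d$ such that, with high probability after noise of standard deviation $n^{-\eta}$ is added, some initial partition leads to $n^{\Omega(\log n/\log d)}$ iterations. As in the theorem for $k$-means, the initialization is worst-case and may depend on the noise. The exponent is tight up to constant factors. At this noise level and in these dimensions, an entire warm-started search through nondecreasing, polynomially bounded bandwidths takes $n^{O(\log n/\log d)}$ iterations in expectation. For $d\ge n^{\Omega(1)}$ our upper bound is polynomial. The lower bound uses points that the bandwidth renders immobile as a memory, which is programmed by the initial partition.
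\keywords{clustering \and kernel k-means \and bandwidth search \and smoothed analysis.}
\end{abstract}

\section{Introduction}
Lloyd's algorithm for $k$-means \cite{lloyd} can take exponentially many iterations \cite{vattani}, yet it is fast in practice. Smoothed analysis \cite{st} accounts for the difference. Arthur, Manthey and R\"oglin \cite{amr} proved that if $n$ arbitrary points of $[0,1]^d$ receive Gaussian noise of standard deviation $\tau$, then the expected number of iterations is polynomial in $n,k,d$ and $1/\tau$, however the algorithm is initialized.

Kernel $k$-means \cite{dhillon} runs the same algorithm in the feature space of a kernel, most often the Gaussian RBF kernel. Here the number of iterations matters even more, because the bandwidth has to be tuned and every candidate value calls for another run.

Ordozgoiti and Belanche \cite{ob} studied this tuning problem. They proved that below an explicit bandwidth the algorithm is frozen: every partition is a fixed point. They then proposed to start from a small bandwidth, raise it until the current partition becomes unstable, run the algorithm to convergence, and repeat. Their analysis covers the cost of locating the next bandwidth. The overall speed of the search also rests on the runs being short, which they observe experimentally. One would expect a kernel version of \cite{amr} to explain this.

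We make two contributions. First, we bound the number of iterations of the whole search on perturbed data (section \ref{sec:upper}). For inverse-polynomial noise, polynomially bounded bandwidths and $d\ge(\log n)^5$, its expectation is at most $n^{O(1+\log n/\log d)}$. Second, we show that the growth of this exponent is unavoidable (section \ref{sec:lower}). For fixed $k\ge3$, noise $\tau=n^{-\eta}$ and $(\log n)^{200}\le d\le n^{c(\eta)}$, a single run from a worst-case initial partition can take $n^{\Omega(\log n/\log d)}$ iterations with high probability. This is our main result. It shows that the theorem of \cite{amr} is false for the RBF kernel.

\section{Related work}
For ordinary $k$-means, counting Voronoi partitions bounds the number of iterations by $n^{O(kd)}$ \cite{inaba}. The first smoothed bound, polynomial in $n^k$ and $1/\tau$, is due to Arthur and Vassilvitskii \cite{av}. It was improved in \cite{mr} and made polynomial in \cite{amr}. Smoothed upper bounds are also known for Bregman divergences \cite{bregman} and for the Hartigan--Wong method \cite{hw}. These results do not cover the RBF kernel, whose feature vectors span $n$ dimensions and are not perturbed by Gaussian noise. We know of no earlier smoothed analysis of kernel $k$-means. Outside clustering, Michel and Scott \cite{ms} gave a superpolynomial smoothed lower bound for a local search for Max-Cut.

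The freezing effect quantified in \cite{ob} is a case of the diagonal dominance studied by Greene and Cunningham \cite{greene}. Lederman et al.\ \cite{lederman} found a similar effect for ordinary $k$-means in high dimension. In those works freezing ends a run early. We freeze most of the data in order to keep the rest moving.

Several of our tools have precedents. Exponentially long transients in symmetric threshold networks go back to Goles and Olivos \cite{go}, and our counter resembles the gadget chain of Vattani \cite{vattani}. Exponentially accurate subset sums of random numbers and vectors appear in \cite{lueker,tmr}. We need a version for polynomial features in which the number of summands is nearly linear in the dimension, and we prove it by combining the second moment method with a change of drift. Leave-one-out distances and polynomial anticoncentration are standard in the smoothed analysis of tensor methods \cite{abgrv,bcmv}, and our upper bound adapts them.

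\section{Preliminaries}
Logarithms are natural and $|x|$ is the Euclidean norm. The RBF kernel with bandwidth $\sigma>0$ is $\kappa_\sigma(x,y)=\exp(-|x-y|^2/\sigma)$. We write $\phi$ for its feature map and $\|\cdot\|_\sigma$ for the norm of its reproducing kernel Hilbert space.

Let $P=(\pi_1,\dots,\pi_k)$ be a partition of a set $X\subset\R^d$ of $n$ points. Let $n_j=|\pi_j|$ and let $m_j$ be the mean of $\phi$ over $\pi_j$. The cost of $P$ is
\begin{equation}\label{eq:cost}
\mathrm{cost}_\sigma(P)=\sum_j\sum_{x\in\pi_j}\|\phi(x)-m_j\|_\sigma^2=\sum_j\frac1{n_j}\sum_{x,y\in\pi_j}(1-\kappa_\sigma(x,y)).
\end{equation}
An \emph{iteration} of kernel $k$-means simultaneously sends every $x$ to the cluster with the closest $m_j$. This is the cluster that maximizes the proximity
\begin{equation}\label{eq:prox}
\delta(x,\pi_j)=\frac2{n_j}\sum_{y\in\pi_j}\kappa_\sigma(x,y)-\frac1{n_j^2}\sum_{y,z\in\pi_j}\kappa_\sigma(y,z).
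\end{equation}
Ties are broken arbitrarily and empty clusters are dropped. Neither will occur in our lower bound.

\begin{definition}[Bandwidth search]
A bandwidth search of length $T$ consists of bandwidths $0<\sigma_1\le\dots\le\sigma_T\le\sigma_{\max}$ and partitions $P_0,\dots,P_T$, where $P_t\ne P_{t-1}$ results from $P_{t-1}$ by one iteration at bandwidth $\sigma_t$. We write $T(X)$ for the greatest length of a bandwidth search on $X$.
\end{definition}
A single run is a search with constant bandwidth. The successive runs of the method of \cite{ob}, stopped at $\sigma_{\max}$, also form a search. We do not count the trial iterations which that method uses to locate the next bandwidth.

\subsubsection{Smoothed model:}
An adversary picks base points $z_1,\dots,z_n\in[0,1]^d$, with repetitions allowed. The data are $x_i=z_i+\tau g_i$, where the $g_i$ are independent standard Gaussian vectors. The \emph{smoothed complexity} is the supremum, over the base points, of the expected length of the longest run on $X$.

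\subsubsection{Gaussian facts:}
Let $g$ be a standard Gaussian vector in $\R^d$. We have $\Prob(|g|>2\sqrt d)\le e^{-d/2}$, $\E|g|^j\le(d+j)^{j/2}$, and
\begin{equation}\label{eq:conv}
\E\, e^{-|x-\rho g|^2}=(1+2\rho^2)^{-d/2}e^{-|x|^2/(1+2\rho^2)}.
\end{equation}
For a polynomial $f\neq0$ of degree at most $\Delta$, where $\Delta\ge1$, let $\|f\|_r=(\E|f(g)|^r)^{1/r}$. Hypercontractivity \cite{janson} and H\"older's inequality give
\begin{equation}\label{eq:hyper}
\|f\|_4\le3^{\Delta/2}\|f\|_2,\qquad \|f\|_1\ge3^{-\Delta}\|f\|_2.
\end{equation}
By Minkowski's inequality, the first bound also holds for the Euclidean length of a vector of such polynomials. The Carbery--Wright inequality \cite{cw} states that, for an absolute constant $C$ and all $t>0$,
\begin{equation}\label{eq:cw}
\Prob(|f(g)|\le t\|f\|_2)\le C\Delta\, t^{1/\Delta}.
\end{equation}

\section{The length of a bandwidth search}\label{sec:upper}
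Raising the bandwidth never increases the cost of a partition, so one potential function serves for a whole search. It remains to show that noise forces every iteration to make progress, at all bandwidths at once.

\begin{theorem}\label{thm:upper}
Let the base points and $k$ be arbitrary, and put $\beta=1+\sigma_{\max}/(2\tau^2)$. There is an absolute constant $C$ with the following properties.
\begin{enumerate}
\item[(a)] If $R\ge1$ is an integer with $\binom{d+R}{R}\ge n$, then for every $\zeta\in(0,1)$ we have $T(X)\le n^2\beta^R(CnR/\zeta)^{2R+1}$ with probability at least $1-\zeta$.
\item[(b)] If $n$ is sufficiently large and $d\ge(\log n)^5$, then
\[
\E\,T(X)\le Cn^6\beta^{\lceil2\log n/\log d\rceil}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $i$ and condition on the points other than $x_i$. If $\binom{d+R}{R}\ge n$, there is a polynomial $p$ of degree at most $R$, with $\|p\|_2=1$, that vanishes at $(x_j-z_i)/\tau$ for all $j\ne i$. We choose it independently of $g_i$. The function
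\[
f(x)=p\big((x-z_i)/\tau\big)\,e^{-|x-x_i|^2/\sigma}
\]
equals $p(g_i)$ at $x_i$ and vanishes at all other data points.

The functions $(x-x_i)^\alpha e^{-|x-x_i|^2/\sigma}$, for multi-indices $\alpha$, are orthogonal in the kernel's Hilbert space, with squared norms $\alpha!(\sigma/2)^{|\alpha|}$ \cite{shs}. Hence for all $\sigma\le\sigma_{\max}$,
\[
\|f\|_\sigma^2\le U_i:=\sum_\alpha(\beta-1)^{|\alpha|}\frac{(\partial^\alpha p(g_i))^2}{\alpha!}.
\]
If $p$ has coefficients $p_\gamma$ in the orthonormal Hermite basis, then $\E(\partial^\alpha p(g_i))^2/\alpha!=\sum_\gamma\binom\gamma\alpha p_\gamma^2$. Thus $\E U_i=\sum_\gamma\beta^{|\gamma|}p_\gamma^2\le\beta^R$. Put $Z_i=U_i/p(g_i)^2$. For $u>0$, the events $U_i>u\beta^R$ and $|p(g_i)|<u^{-R}$ have total probability at most $C_1R/u$, by Markov's inequality and (\ref{eq:cw}). Here $C_1$ is absolute. Therefore
\begin{equation}\label{eq:tail}
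\Prob\big(Z_i>\beta^R(C_1Rt)^{2R+1}\big)\le1/t\qquad(t\ge1).
\end{equation}

Suppose an iteration moves $x_i$ into cluster $j$, whose new size and mean are $n_j'$ and $m_j'$. Reassignment does not increase the sum of squared distances to the old means, and recomputing the means lowers it by at least $n_j'\|m_j'-m_j\|_\sigma^2$. Since $\langle f,m_j'-m_j\rangle=p(g_i)/n_j'$, this decrease is at least $1/(nZ_i)$. By (\ref{eq:cost}), the cost lies in $[0,n]$ and is nonincreasing in $\sigma$. It follows that
\[
T(X)\le n^2\max_iZ_i.
\]
Taking $t=n/\zeta$ in (\ref{eq:tail}) proves (a).

For (b), let $R=\lceil2\log n/\log d\rceil$ and take $4R+2$ disjoint blocks of $d'=\lfloor d/(4R+2)\rfloor$ coordinates. For large $n$ we have $d'/R\ge\sqrt d$, so $\binom{d'+R}{R}\ge d^{R/2}\ge n$. We may thus construct one polynomial $p$ for each block, using only its coordinates. Given the other points, the resulting $4R+2$ versions of $Z_i$ are independent, and we may use the smallest. By (\ref{eq:tail}), it exceeds $v\beta^R(C_1R)^{2R+1}$ with probability at most $v^{-2}$ for $v\ge1$. Hence $\E T(X)\le2n^3\beta^R(C_1R)^{2R+1}$. If $R=1$ we are done. Otherwise $R\le4\log n/\log d$ and $C_1R\le d^{1/4}$, so $(C_1R)^{2R+1}\le n^3$. \qed
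\end{proof}

When $\beta\le n^{O(1)}$ and $d\ge n^{\Omega(1)}$, the whole search therefore has polynomial expected length. In lower dimensions the exponent grows. \emph{Can it be replaced by a constant, as it can for ordinary $k$-means?} It cannot, even for a single run.

\begin{theorem}\label{thm:lower}
For every $\eta>0$ there is $c>0$ such that the following holds for every fixed $k\ge3$. Let $\tau=n^{-\eta}$ and $(\log n)^{200}\le d\le n^c$. There are $n$ base points in $[0,1]^d$ such that, with probability $1-o(1)$ as $n\to\infty$, the perturbed data have a $k$-partition from which kernel $k$-means with $\sigma=1$ runs for at least $n^{c\log n/\log d}$ iterations.
\end{theorem}

\begin{corollary}
Let $k,\tau,d$ be as in Theorem \ref{thm:lower} and let $1\le\sigma_{\max}\le n^{O(1)}$. The smoothed complexity of kernel $k$-means with $\sigma=1$, and the supremum of $\E T(X)$ over the base points, are both $n^{\Theta(\log n/\log d)}$. In particular, the smoothed complexity is not bounded by any polynomial in $n,k,d$ and $1/\tau$.
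\end{corollary}

\section{A tight example}\label{sec:lower}
This section proves Theorem \ref{thm:lower}.

\subsubsection{Overview.}
We simulate a counter whose nodes act at geometrically decreasing scales. A node is a group of points that switch between two clusters together, half of them in each direction. Their feature vectors cancel to high order, so a switch moves the means by far less than the noise level.

Noise destroys this cancellation. We therefore supply many candidates for each point, and select some for which the cancellation is restored. The remaining candidates must be held in place by a function that vanishes on the selected ones. That function is produced by frozen points, whose labels the initial partition can set at will.

The construction has room to work for the following reason. In directions where the base points agree, moments of degree $j$ affect kernel sums at scale $\tau^{2j}$, while a holding polynomial of degree $j$ can have size $\tau^j$. We match moments up to degree $5\ell$, leaving errors of about $\tau^{10\ell}$. We select few enough points for a polynomial of degree $7\ell$ to vanish on them. The counter operates between $\tau^{9\ell}$ and $\tau^{8\ell}$.

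\subsubsection{Parameters.}
Write $\kappa=\kappa_1$. By translation, we may place the base points in $[-\frac12,\frac12]^d$. For a large absolute constant $C_0$, set
\[
\ell=\Big\lfloor\frac{\min(\eta,1)\log n}{C_0\log d}\Big\rfloor,\qquad H=d^\ell,\qquad\eps=\tau^{10\ell}.
\]
Implicit constants may depend on $\eta$ and $k$, except that exponents written as $H^{O(1)}$ are absolute and independent of $C_0$. We take $C_0$ large, and then $c$ so small that $\ell\ge10/\eta$. For large $n$ this gives
\begin{equation}\label{eq:par}
H^{O(1)}\le\min(n,1/\tau)^{1/100},\qquad n\le\tau^{-\ell/10},\qquad n^2\eps=o(\tau^{9\ell}).
\end{equation}
Note also that $\ell\le\log n\le d^{1/200}$, $d\le H$ and $2^{O(\ell)}=H^{o(1)}$. ``With high probability'' means with probability $1-o(1)$.

For polynomials of degree at most $30\ell$, the norms $\|f\|_1$, $\|f\|_2$ and the Euclidean norm of the monomial coefficients agree up to factors $H^{O(1)}$. Indeed, there are $H^{O(1)}$ monomials, the changes of basis between monomials and Hermite polynomials have entries at most $(30\ell)^{O(\ell)}\le H^{O(1)}$, and (\ref{eq:hyper}) applies. We call this \emph{norm equivalence}.

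\subsection{A robust counter}
Fix $\theta=e^{-110}$.

\begin{lemma}\label{lem:counter}
For $L\ge1$ and $M=6L$ there are $A\in\R^{M\times M}$ and $s(0)\in\{\pm1\}^M$ with the following properties.
\begin{enumerate}
\item[(a)] The entries of $A$ are at most $3$ in absolute value, $A_{pp}=1$, and $A_{pq}=0$ for $|p-q|>10$. The matrix $G_{pq}=\theta^{p-q}A_{pq}$ is symmetric, with $|G_{pq}|\le3\theta$ for $p\neq q$.
\item[(b)] The iteration $s(t+1)=\mathrm{sign}(As(t))$ makes at least $3^L$ steps before reaching a fixed point, and $|(As(t))_p|\ge\theta^{20}$ for all $p$ and $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda=\theta^2$. We specify the weight $A_{pq}$ that node $p$ receives from each $q<p$, and set $A_{qp}=\lambda^{p-q}A_{pq}$ and $A_{pp}=1$. Write node $6i+j$ as $(i,j)$, where $0\le i<L$ is its \emph{level} and $1\le j\le6$. Nodes with even $j$ are \emph{gates}. Put $(e_2,e_4,e_6)=(1,-1,1)$. The nonzero weights are as follows.
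\begin{itemize}
\item For $j=3,5$, node $(i,j)$ receives weight $2$ from $(i,j-1)$.
\item A gate $(i,j)$ receives weight $w_{ij}$ from $(i,j-1)$. Here $w_{ij}=3$ if $i=L-1$, and otherwise
\[
w_{ij}=1+2\lambda\mathbf 1_{\{j<6\}}+\mathbf 1_{\{j=6,\,i>0\}}+2\lambda^{7-j}.
\]
\item For $i<L-1$, node $(i+1,1)$ receives weight $2e_j$ from each gate $(i,j)$, and node $(i+1,6)$ receives weight $-e_j$ from it.
\end{itemize}
Property (a) is immediate.

Say that level $i$ has \emph{colour} $y_i\in\{\pm1\}$ and \emph{front} $f_i\in\{1,\dots,6\}$ if its first $f_i$ nodes equal $y_i$ and the rest equal $-y_i$. It is \emph{idle} if $f_i=6$. Its \emph{output} $o_i=s_{(i,2)}-s_{(i,4)}+s_{(i,6)}$ is then $\pm1$. If $f_i=j-1$ for a gate $j$, then $o_i=-e_jy_i$, and flipping that gate reverses $o_i$. We maintain the following invariant: every level has a colour and a front, and if $y_{i+1}\ne o_i$, then level $i+1$ is idle and $f_i$ is even. It holds for the state $s(0)$ in which node $(0,1)$ is $+1$ and all other nodes are $-1$.

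Consider a state satisfying the invariant. Weights received from later nodes are at most $3\lambda$ in absolute value, so the following updates have margin at least $1/2$. Node $(0,1)$ keeps its value. Node $(i,1)$ with $i>0$ takes the value $o_{i-1}$. Nodes $(i,3)$ and $(i,5)$, and the gates of the last level, copy their predecessors. A gate that agrees with its predecessor keeps its value.

The remaining case is a gate $(i,j)$ with $f_i=j-1$ and $i<L-1$. The invariant gives $y_i=o_{i-1}$ if $i>0$, and $y_{i+1}=o_i=-e_jy_i$. Thus
\begin{align*}
y_i(As)_{(i,j)}&=-1+w_{ij}-2\lambda\mathbf 1_{\{j<6\}}-\mathbf 1_{\{j=6,\,i>0\}}-2\lambda^{7-j}+\lambda^{12-j}y_{i+1}s_{(i+1,6)}\\
&=\lambda^{12-j}y_{i+1}s_{(i+1,6)}.
\end{align*}
So the gate flips exactly when level $i+1$ is idle, and the margin is at least $\lambda^{10}$.

These rules keep every level in the required form. If $o_i$ does not change in a step, then afterwards $y_{i+1}=o_i$. If it changes, then $f_i$ becomes even, and level $i+1$ was idle and has not moved. Hence the invariant is preserved.

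Level $0$ makes one pass from front $1$ to front $6$. Level $i+1$ starts one pass for each gate flip in level $i$, and no others. So there are finitely many flips and a fixed point is reached. There all levels are idle, since otherwise the last non-idle level would move. Every pass is therefore completed, and the last level flips gates at $3^L$ different times. \qed
\end{proof}

From now on $L=\lfloor\ell\log(1/\tau)/(12\log(1/\theta))\rfloor$. Then
\begin{equation}\label{eq:L}
\theta^{2M}\ge\tau^\ell,\qquad M=O(\log^2n),\qquad3^L=n^{\Omega(\log n/\log d)}.
\end{equation}

\subsection{From nodes to points}
Let $m=8\ell$ and $r=m-1$. Choose vectors $a_p,b_p\in\R^M$, for $1\le p\le M$, with
\[
\langle a_p,a_q\rangle=\tau G_{pq}e^{(p-q)^2},\qquad\langle b_p,b_q\rangle=\tau\theta^{(p+q)/r}e^{-(p-q)^2/r}.
\]
Both matrices are positive semidefinite. The first is diagonally dominant, since $60\theta e^{100}<1$, and the second is a diagonal rescaling of an RBF kernel matrix. For $\xi=(\xi_0,\dots,\xi_r)\in\{\pm1\}^m$ define the \emph{anchor} and its \emph{parity}
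\[
z_{p,\xi}=(\xi_0a_p,\xi_1b_p,\dots,\xi_rb_p,0)\in\R^d,\qquad\chi(\xi)=\xi_0\xi_1\cdots\xi_r.
\]
There are $M2^m\le H^{0.1}$ anchors. They use only the first $mM\le\log^4n-1$ coordinates. We write $x=(x',x'')$ for the split into these coordinates and the rest. Define
\[
\Phi_q(x)=\sum_{\xi}\chi(\xi)\,\E\,\kappa(x,z_{q,\xi}+\tau g).
\]

\begin{lemma}\label{lem:signal}
Uniformly over all $p,\xi$, all $s\in\{\pm1\}^M$ and all $x$ with $|x-z_{p,\xi}|\le2\tau\sqrt d$,
\[
\sum_qs_q\Phi_q(x)=\chi(\xi)(4\tau)^m\theta^{2p}\big((As)_p+o(1)\big).
\]
\end{lemma}

\begin{proof}
Let $x^0,\dots,x^r\in\R^M$ be the blocks of $x'$, and let $\omega=1/(1+2\tau^2)$. All anchors of node $q$ have the same norm, so by (\ref{eq:conv}) the sum defining $\Phi_q$ factorizes:
\begin{align*}
\Phi_q(x)&=\omega^{d/2}e^{-\omega(|x|^2+|z_{q,\xi}|^2)}\,2^m\sinh(2\omega\langle x^0,a_q\rangle)\prod_{l=1}^r\sinh(2\omega\langle x^l,b_q\rangle)\\
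&=(1+o(1))\,4^m\langle x^0,a_q\rangle\prod_{l=1}^r\langle x^l,b_q\rangle.
\end{align*}
By (\ref{eq:L}) and $r\ge7\ell$, we have $|a_p|\ge|b_p|\ge\tau^{4/7}$. Hence $|x-z_{p,\xi}|\le\tau^{1/3}|b_p|$, and there are numbers $|u_l|\le\tau^{1/3}$ with
\[
\frac{\Phi_q(x)}{\chi(\xi)(4\tau)^m\theta^{2p}}=(1+o(1))\,\theta^{q-p}\big(G_{pq}e^{(p-q)^2}+u_0\big)\prod_{l=1}^r\big(e^{-(p-q)^2/r}+u_l\big).
\]
For $|p-q|\le10$ this is $A_{pq}+o(1)$, since $r\tau^{1/3}=o(1)$. For $|p-q|>10$ we have $G_{pq}=0$, and the absolute value is at most
\[
2^{r+1}\tau^{1/3}\theta^{-|p-q|}\big(e^{-(p-q)^2}+\tau^{r/3}\big)=O(2^r\tau^{1/3}),
\]
because $\theta^{-M}\tau^{r/3}\le1$. These terms sum to $O(H^{0.1}\tau^{1/3})=o(1)$. \qed
\end{proof}

\subsection{Undoing the noise}
We now look for data points whose kernel sums reproduce the expectations $\Phi_q$. The tool is the next lemma, proved in the appendix. It is essential that $N$ may be much smaller than $D^2$.

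\begin{lemma}\label{lem:steer}
Let $\mathcal V$ be a space of polynomials on $\R^d$, of degree at most $\Delta$ and dimension at most $D$, where $\Delta,D\ge1$. Let $0<\eps<1/2$, and let $B=(B_1,\dots,B_N)$ be independent standard Brownian motions in $\R^d$ on $[0,1]$. There is a functional $W(B)\ge0$ with $\E W(B)=1$ and the following properties.
\begin{enumerate}
\item[(a)] If $\tilde B$ is obtained from $B$ by replacing all but $j$ of the paths with independent copies, then $\E[W(B)W(\tilde B)]\le e^j$.
\item[(b)] Under the probability measure with density $W$, the statement
\begin{equation}\label{eq:quad}
\Big|\frac1N\sum_{i=1}^Nf(B_i(1))-\E f(g)\Big|\le2\eps\|f\|_2\quad\text{for all }f\in\mathcal V
\end{equation}
fails with probability at most $C^\Delta D\log^2(2D/\eps)/N$, where $C$ is absolute.
\end{enumerate}
\end{lemma}

Give each anchor $N=H^6$ \emph{slots}, and give each slot $H^7$ \emph{candidates}. These are data points whose base point is that anchor. The candidates form the \emph{core}, which has at most $H^{14}$ points. With high probability all noise vectors have norm at most $2\sqrt d$. Then Lemma \ref{lem:signal} applies to every core point $x$, and $|x|\le\tau^{0.4}$.

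A \emph{selection} picks one candidate in each slot. We write $X_q$ for the selected points at the anchors of node $q$, and $\chi(y)$ for the parity of the anchor of $y$.

\begin{lemma}\label{lem:select}
With high probability there are a selection and a polynomial $\psi$, of degree at most $7\ell$ and with coefficients at most $H^{O(1)}$ in absolute value, such that:
\begin{enumerate}
\item[(a)] The function $h(x)=e^{-|x|^2}\psi(x)$ vanishes at all selected points, and $|h|\ge\tau^{7.5\ell}$ at all other core points.
\item[(b)] The sums $\Psi_q(x)=\sum_{y\in X_q}\chi(y)\kappa(x,y)$ satisfy $|\Psi_q(x)-N\Phi_q(x)|\le\eps H^{O(1)}$ for all $q$ and all core points $x$.
\item[(c)] $\big|\sum_{y\in X_q}\chi(y)e^{-\omega|y|^2}\big|\le\eps H^{O(1)}$ for all $q$ and all $\omega\in(0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal V$ be spanned by the polynomials $(g')^\alpha(g'')^\gamma|g|^{2j}$ with $|\alpha|\le10\ell$ and $|\gamma|+j\le5\ell$. Its degree is at most $20\ell$, and its dimension is at most
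\[
(\log n)^{40\ell}(d+1)^{5\ell}(5\ell+1)\le H^{5.3}.
\]
So the failure probability in Lemma \ref{lem:steer}(b) is at most $H^{-0.6}$.

A selection has at most $H^{6.1}$ points. The polynomials of degree at most $7\ell$ in $g''$ form a space of dimension at least $(d/(14\ell))^{7\ell}\ge H^{6.9}$. For each selection $I$ we can therefore fix such a polynomial $f_I$, with $\|f_I\|_2=1$, that vanishes at the selected noise vectors and depends measurably on them alone. Call $I$ \emph{good} if (\ref{eq:quad}) holds at every anchor and $|f_I|\ge H^{-112\ell}$ at the noise vector of every unselected core point.

Realize the noise vectors as endpoints of independent Brownian motions. Let $W_I$ be the product, over all anchors, of the functional $W$ evaluated on the selected paths. Let $\overline W$ be the average of $W_I$ over all selections. Then $\E\overline W=1$. Two independent uniform selections agree in each slot with probability $H^{-7}$, so Lemma \ref{lem:steer}(a) gives
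\[
\E\overline W^2\le\big(1+(e-1)H^{-7}\big)^{H^{6.1}}=1+o(1).
\]
Thus $\overline W\ge1/2$ with high probability. Under the measure with density $W_I$, the unselected noise vectors are still standard Gaussian and independent of $f_I$. Lemma \ref{lem:steer}(b) and (\ref{eq:cw}) give
\[
\E\big[W_I\mathbf 1_{\{I\text{ is not good}\}}\big]\le H^{0.1}H^{-0.6}+H^{14}\cdot O(\ell H^{-16})=o(1).
\]
By Markov's inequality, with high probability the selections that are not good contribute less than $1/2$ to $\overline W$. So a good selection $I$ exists.

Set $\psi(x)=\tau^{7\ell}f_I(x''/\tau)$. Norm equivalence bounds its coefficients. A core point with noise $g$ has $x''=\tau g''$, so (a) follows from (\ref{eq:par}).

For (b) and (c), let $z$ be an anchor, let $\omega\in(0,1]$, and let $x$ be a core point or the origin. Then
\[
e^{-\omega|x-z-\tau g|^2}=e^{-\omega|x-z|^2}e^{U_1}e^{U_2},
\]
where $U_1=2\omega\tau\langle x'-z',g'\rangle$ and $U_2=2\omega\tau\langle x'',g''\rangle-\omega\tau^2|g|^2$. Since $|x''|\le2\tau\sqrt d$, we have
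\[
|U_1|\le2\tau|g|,\qquad|U_2|\le\tau^2(2\sqrt d+|g|)^2,\qquad U_2\le1.
\]
Replace $e^{U_1}$ by the first $10\ell$ terms of its Taylor series and $e^{U_2}$ by the first $5\ell$ terms. The result is a polynomial $f\in\mathcal V$, and the error is at most
\[
2e^{1+2\tau|g|}\big(2\tau(2\sqrt d+|g|)\big)^{10\ell}.
\]
This is at most $\eps H^{O(1)}$, both for $|g|\le2\sqrt d$ and in Gaussian $L^2$ norm. In particular $\|f\|_2\le2$. By (\ref{eq:quad}), the sum of $e^{-\omega|x-y|^2}$ over the points $y$ selected at $z$ is within $\eps H^{O(1)}$ of $N\,\E e^{-\omega|x-z-\tau g|^2}$.

Now sum over the anchors of node $q$ with their parities. Taking $\omega=1$ gives (b). Taking $x=0$ gives (c), because the expectations are then equal and the parities sum to zero. \qed
\end{proof}

\subsection{Frozen points as memory}
The remaining data points will be so far apart that they never move. Let $\gamma_t=n^{-0.6-t/10}$ for $t=0,\dots,t_*$, where $t_*=O(\ell)$ is the first index with $\gamma_{t_*}\le\eps$. Define $\rho_t$ by $(1+2\rho_t^2)^{-d/2}=\gamma_t$. Since $\log(1/\gamma_t)=O(\log^2n)$, we have
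\[
d\rho_t^2=\log(1/\gamma_t)+o(1),\qquad d\rho_t^4=o(1),\qquad\rho_t>\tau.
\]
A \emph{point of type $t$} has an independent random base point with law $\mathcal N(0,(\rho_t^2-\tau^2)I)$. After perturbation its law is $\mathcal N(0,\rho_t^2I)$. We will fix the base points at the end. With $N_0=\lceil n^{0.9}\rceil$, we add the following points.
\begin{itemize}
\item Two \emph{banks}, each with $N_0$ points of every type $t=0,\dots,t_*$.
\item \emph{Pairs}: $N_0$ of index $1$, and one of each index $j=2,\dots,\lceil2\log(1/\eps)\rceil$. A pair of index $j$ consists of a point of type $t_*$ and a partner, whose base point is that of the first shifted by $\sqrt{j/(2d)}\,(1,\dots,1)$.
\item \emph{Singles} of type $t_*$, which bring the total to $n$. There are $n-o(n)$ of them.
\end{itemize}
Singles and members of pairs are called \emph{far}.

By Gaussian concentration, the following holds with high probability. All base points lie in $[-\frac12,\frac12]^d$, and all data points have norm $O(\log n)$. All squared distances among the added points, and all their squared norms, are within $o(1)$ of their expectations; the deviations are $O(\log^{2.5}n/\sqrt d)$. Core points have norm at most $\tau^{0.4}$. Consequently, for distinct data points,
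\begin{equation}\label{eq:kern}
\kappa(x,y)=\begin{cases}
(1+o(1))\gamma_t&x\text{ in the core, }y\text{ a bank point of type }t,\\
(1+o(1))\gamma_t\gamma_{t'}&x,y\text{ bank points of types }t,t',\\
(1+o(1))e^{-j/2}&\{x,y\}\text{ a pair of index }j,\\
O(\eps)&y\text{ far, }x\text{ not its partner.}
\end{cases}
\end{equation}

We describe functions on the core by their Taylor coefficients. For $y\in\R^d$ and a vector $v=(v_\alpha)_{|\alpha|\le30\ell}$, put
\[
J(y)=e^{-|y|^2}(y^\alpha)_{|\alpha|\le30\ell},\qquad v[x]=e^{-|x|^2}\sum_\alpha v_\alpha\frac{(2x)^\alpha}{\alpha!}.
\]
For a core point $x$, the Cauchy--Schwarz inequality gives $|v[x]|\le2|v|$. Taylor's theorem gives
\begin{equation}\label{eq:jet}
|\kappa(x,y)-J(y)[x]|\le(2|x||y|)^{30\ell+1}.
\end{equation}
The right side is at most $\eps$ for every data point $y$, since $2|x||y|\le\tau^{1/3}$. Its expectation over a fresh point $y$ of any type is also at most $\eps$. Finally, let
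\[
S_*(x)=0.9N_0\sum_{t=0}^{t_*}\gamma_t\,e^{-|x|^2/(1+2\rho_t^2)}.
\]

\begin{lemma}\label{lem:bank}
With high probability, each bank has the following property. For every $v$ with $|v|\le n^{0.2}$, it has a subset $Y$ such that, at all core points $x$,
\[
\sum_{y\in Y}\kappa(x,y)=S_*(x)+v[x]+O(n\eps).
\]
\end{lemma}

\begin{proof}
Let $y$ have type $t$ and put $\mu_t=\E J(y)$. Multiplying the law of $y$ by $e^{-|y|^2}$ gives $\gamma_t$ times a centred Gaussian law with coordinate variance in $[1/d,1]$. Multiplying it by $e^{-2|y|^2}$ gives $(1+o(1))\gamma_t^2$ times another such law. By rescaling and norm equivalence, for all unit vectors $u$,
\[
\E|\langle u,J(y)\rangle|\ge\gamma_tH^{-O(1)},\qquad\E|J(y)|^2\le\gamma_t^2H^{O(1)}.
\]
In the next two displays, sums run over the $N_0$ points of type $t$ in one bank. Symmetrization and the contraction principle \cite{lt} give
\[
\E\sup_{|u|=1}\Big|\sum_y\big(|\langle u,J(y)\rangle|-\E|\langle u,J(y)\rangle|\big)\Big|\le4\sqrt{N_0\E|J(y)|^2}.
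\]
By Markov's inequality and (\ref{eq:par}), with high probability we have, for all $t$,
\[
\sum_y|J(y)|^2\le\gamma_t^2n,\quad\Big|\sum_yJ(y)-N_0\mu_t\Big|\le\gamma_t\sqrt n,\quad\min_{|u|=1}\sum_y|\langle u,J(y)\rangle|\ge10\gamma_tn^{0.8}.
\]

By the last inequality and separation of convex sets, every vector $v_t$ with $|v_t|\le\gamma_tn^{0.8}$ equals $\sum_y\lambda_yJ(y)$ for some $|\lambda_y|\le0.1$. Keep each $y$ independently with probability $0.9+\lambda_y$. By the first inequality, for some outcome the sum of $J$ over the kept points is within $\gamma_t\sqrt n$ of its mean. By the second, this sum equals $0.9N_0\mu_t+v_t-v_{t+1}$, where
\[
|v_{t+1}|\le2\gamma_t\sqrt n\le\gamma_tn^{-0.1}\cdot n^{0.8}.
\]
We may thus start with $v_0=v$ and repeat for $t=0,\dots,t_*$. The set $Y$ of all kept points satisfies
\[
\Big|\sum_{y\in Y}J(y)-0.9N_0\sum_t\mu_t-v\Big|\le2\eps\sqrt n.
\]
Evaluating at $x$ and using (\ref{eq:jet}) and (\ref{eq:conv}) completes the proof. \qed
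\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Assume all the high-probability events above. For each $s\in\{\pm1\}^M$ we define a $k$-partition $P(s)$. Three of its clusters are called $\pi_+,\pi_-$ and $\pi_0$. Only the labels of selected points will depend on $s$. For a cluster $\pi_j$, write $S_j(x)=\sum_{y\in\pi_j}\kappa(x,y)$.

\paragraph{Core and banks.}
A point $y\in X_q$ goes to the cluster with sign $\chi(y)s_q$. Exactly half of $X_q$ then lies in each of $\pi_\pm$, for every $s$. An unselected core point $y$ goes to the cluster with the sign of $h(y)$. Let $V_\pm$ be the two resulting sets of unselected points.

Let $\hat h$ be the coefficient vector with $\hat h[x]=h(x)$, and put
\[
v_\pm=\pm\tfrac12\hat h-\sum_{y\in V_\pm}J(y)-\tfrac12\sum_q\sum_{y\in X_q}J(y).
\]
These vectors have norm at most $H^{O(1)}$. Apply Lemma \ref{lem:bank} to $v_+$ in the first bank and to $v_-$ in the second. Put the resulting subsets in $\pi_+$ and $\pi_-$, and all other bank points in $\pi_0$. However the far points are assigned, (\ref{eq:kern}) and (\ref{eq:jet}) give, at every core point $x$,
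\begin{equation}\label{eq:S}
S_\pm(x)=S_*(x)\pm\frac12\Big(h(x)+\sum_qs_q\Psi_q(x)\Big)+O(n\eps).
\end{equation}

\paragraph{Pairs and singles.}
We use these to control the second term of (\ref{eq:prox}). Let
\[
E(s)=\sum_{y,z\in\pi_+}\kappa(y,z)-\sum_{y,z\in\pi_-}\kappa(y,z).
\]
By (\ref{eq:kern}), the terms with $y\ne z$ and neither point far contribute $O(n^{0.6})$ to $E(s(0))$. Putting both members of a pair in $\pi_\pm$ adds $\pm w$, where $w$ is twice the kernel value of the pair. In decreasing order, each of these weights is at most twice the next. Their sum is $\Omega(n^{0.9})$ and the smallest is $O(\eps)$. A greedy choice of pairs therefore cancels the $O(n^{0.6})$ contribution up to $O(\eps)$. Unused pairs go to $\pi_0$.

Now distribute the singles so that $|\pi_+|=|\pi_-|=\bar n:=\lfloor n/k\rfloor$ and every other cluster has $\bar n+O(1)$ points. The diagonal terms of $E$ cancel, and the remaining terms involving far points total $O(n^2\eps)$. Hence $E(s(0))=O(n^2\eps)$.

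To pass to other states, write $S=S_++S_-$. This function does not depend on $s$, and $E(s)=\sum_{y\in\pi_+}S(y)-\sum_{y\in\pi_-}S(y)$. Therefore
\[
E(s)-E(s(0))=\sum_q\big(s_q-s_q(0)\big)\sum_{y\in X_q}\chi(y)S(y).
\]
By (\ref{eq:S}), $S=2S_*+O(n\eps)$ on the core. Applying Lemma \ref{lem:select}(c) to each term of $S_*$ gives
\begin{equation}\label{eq:E}
E(s)=O(n^2\eps)\qquad\text{for all }s.
\end{equation}

\paragraph{One iteration.}
Let $s=s(t)$ be a state visited by the counter. We claim that an iteration takes $P(s)$ to $P(\mathrm{sign}(As))$.

By (\ref{eq:kern}), the off-diagonal entries of the kernel matrix sum to $O(n^{0.9})$. So (\ref{eq:prox}) becomes
\[
\delta(x,\pi_j)=\big(2S_j(x)-1-o(1)\big)/n_j.
\]
If $x$ is outside the core, then $S_j(x)\ge1$ for its own cluster. For every other cluster $S_j(x)=o(1)$, by (\ref{eq:kern}) and because pairs are never split. Thus $x$ stays. This is the freezing mechanism of \cite{ob}, applied to part of the data.

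If $x$ is in the core, then $\sum_jS_j(x)=(2+o(1))n^{0.3}$ by (\ref{eq:kern}), while $S_\pm(x)=(0.9+o(1))n^{0.3}$ by (\ref{eq:S}). So $x$ goes to $\pi_+$ or $\pi_-$. By (\ref{eq:S}), (\ref{eq:E}), Lemma \ref{lem:select}(b), Lemma \ref{lem:signal} and (\ref{eq:par}), a core point with anchor $z_{p,\xi}$ has
\begin{align*}
\frac{\bar n}2\big(\delta(x,\pi_+)-\delta(x,\pi_-)\big)&=S_+(x)-S_-(x)-\frac{E(s)}{2\bar n}\\
&=h(x)+\chi(\xi)N(4\tau)^{8\ell}\theta^{2p}\big((As)_p+o(1)\big)+o(\tau^{9\ell}).
\end{align*}
The middle term is at most $n\tau^{8\ell}\le\tau^{7.9\ell}$ in absolute value. If $x$ is unselected, then $|h(x)|\ge\tau^{7.5\ell}$ decides the sign, and $x$ stays. If $x$ is selected, then $h(x)=0$. The middle term has absolute value $\Omega(\tau^{9\ell})$, by Lemma \ref{lem:counter}(b) and (\ref{eq:L}). So $x$ goes to the cluster with sign $\chi(\xi)\,\mathrm{sign}((As)_p)$. This proves the claim.

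The run from $P(s(0))$ thus has at least $3^L=n^{\Omega(\log n/\log d)}$ iterations. All events used hold with probability $1-o(1)$ over the random base points and the noise. By averaging, some fixed choice of base points in the cube succeeds with probability $1-o(1)$ over the noise alone. Decreasing $c$ if necessary gives the theorem. \qed

\section{Conclusion}
Polynomial smoothed complexity does not carry over from $k$-means to RBF kernel $k$-means. For fixed $k\ge3$, noise $n^{-\eta}$ and $(\log n)^{200}\le d\le n^{c(\eta)}$, the correct order is $n^{\Theta(\log n/\log d)}$. A whole search through nondecreasing, polynomially bounded bandwidths has the same order, and it takes polynomially many iterations in expectation once $d\ge n^{\Omega(1)}$.

The lower bound is asymptotic, and we have not tried to optimize its constants or the power $200$. It uses an initial partition fitted to the noise, so it does not predict slow runs from random starts. It does show that a polynomial guarantee valid in all dimensions needs an assumption beyond noisy data, for instance on the initialization. We leave open whether the smoothed complexity is polynomial for $k=2$ or in fixed dimension.

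\section*{Appendix}
\noindent\emph{Proof of Lemma \ref{lem:steer}.}
We add a small drift to each path, which steers the empirical means toward their expectations. The functional $W$ will be the density of the drifted process. We may assume $N\ge C^\Delta D\log^2(2D/\eps)$, since otherwise $W=1$ works.

\paragraph{Setup.}
Let $f_1,\dots,f_D$ be an orthonormal basis of $\{f-\E f(g):f\in\mathcal V\}$, decreasing $D$ if necessary. If this space is zero, there is nothing to prove. Define
\[
F(x,t)=\big(\E f_j(x+\sqrt{1-t}\,g)\big)_{j\le D},\qquad Z_t=\sum_{i=1}^NF(B_i(t),t).
\]
Let $\Gamma_i(t)$ be the $D\times d$ Jacobian of $F(\cdot,t)$ at $B_i(t)$. By It\^o's formula, $dZ_t=\sum_i\Gamma_i\,dB_i$, and $Z_0=0$. Statement (\ref{eq:quad}) follows if $|Z_1|\le2N\eps$.

For a unit vector $v\in\R^D$, let $w_j$ be the squared norm of the degree-$j$ Hermite component of $\sum_lv_lf_l$. Then $\sum_{j=1}^\Delta w_j=1$ and $\E\langle v,F(B_i(t),t)\rangle^2=\sum_jw_jt^j$. Differentiating in $t$ and using the It\^o isometry, we obtain
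\begin{equation}\label{eq:grad}
2^{1-\Delta}\le\E|\Gamma_i(t)^{\top}v|^2=\sum_jjw_jt^{j-1}\le\Delta\qquad(\tfrac12\le t\le1).
\end{equation}
In particular, the Frobenius norm satisfies $\E\|\Gamma_i(t)\|_F^2\le\Delta D$.

\paragraph{Every direction can be steered.}
Let $b=100^{-\Delta}$ and $K=\sqrt{2\Delta D/b}$. For fixed $t\in[\frac12,1]$, let $\mathcal G_t$ be the event
\[
\sum_i|\Gamma_i(t)^{\top}v|\ge b^2N|v|\quad\text{for all }v\in\R^D.
\]
Fix a unit vector $v$. By (\ref{eq:grad}), (\ref{eq:hyper}) and the Paley--Zygmund inequality, $|\Gamma_i^\top v|\ge2b$ with probability at least $9^{-\Delta}/4\ge2.5b$. By Markov's inequality, $\|\Gamma_i\|_F>K$ with probability at most $b/2$. The Chernoff bound shows that, except with probability $e^{-bN/4}$, at least $bN$ indices satisfy both $|\Gamma_i^\top v|\ge2b$ and $\|\Gamma_i\|_F\le K$. If this holds for every $v$ in a $(b/K)$-net of the unit sphere, then $\mathcal G_t$ holds. For $C$ large enough, we conclude that
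\begin{equation}\label{eq:good}
\Prob(\mathcal G_t^c)\le(3K/b)^De^{-bN/4}\le e^{-bN/8}.
\end{equation}

\paragraph{The drift.}
Let $t_1=1-\eps^2$ and $\nu^2=b/(32\log(1/\eps))$. For $t\in[\frac12,t_1]$, put
\[
u_i(t)=-\frac{\nu}{\sqrt{1-t}}\,\frac{\Gamma_i^\top Z_t}{|\Gamma_i^\top Z_t|}.
\]
Set $u_i(t)=0$ at all other times, and whenever the denominator vanishes. These drifts are bounded and progressively measurable, and $\int_0^1|u_i|^2dt\le b/16$. Define
\[
W=\exp\Big(\sum_i\int_0^1u_i\cdot dB_i-\frac12\sum_i\int_0^1|u_i|^2dt\Big).
\]
Then $\E W=1$. By Girsanov's theorem, under the measure $\Q$ with density $W$, the processes $B_i(t)-\int_0^tu_i$ are independent Brownian motions.

Let $\tilde B$ be as in (a), with drifts $\tilde u_i$. The product $W(B)W(\tilde B)$ equals a stochastic exponential of mean one, multiplied by $\exp(\sum_i\int\langle u_i,\tilde u_i\rangle\,dt)$, where the sum runs over the $j$ shared paths. Hence
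\[
\E[W(B)W(\tilde B)]\le e^{jb/16},
\]
which proves (a). The case $j=N$ gives $\E W^2\le e^{bN/16}$. The case $j=1$ shows that the marginal density $\E[W\mid B_i]$ has second moment at most $e$. By the Cauchy--Schwarz inequality, (\ref{eq:good}) and (\ref{eq:hyper}), for $t\in[\frac12,1]$,
\begin{equation}\label{eq:Q}
\Q(\mathcal G_t^c)\le e^{-bN/32},\qquad\E_\Q\|\Gamma_i(t)\|_F^2\le2\cdot3^\Delta\Delta D.
\end{equation}

\paragraph{The error stays small.}
Let $Y_t=|Z_t|^2/(1-t)$ and $\Lambda=\nu b^2N\le N$. Let $\varrho$ be the first time $t\ge\frac12$ at which $Y_t\ge\Lambda^2$. Under $\Q$, It\^o's formula shows that on $[\frac12,t_1]$ the drift of $Y_t$ is
\[
\frac1{1-t}\Big(Y_t-\frac{2\nu}{\sqrt{1-t}}\sum_i|\Gamma_i^\top Z_t|+\sum_i\|\Gamma_i\|_F^2\Big).
\]
Before time $\varrho$, the first two terms in the parentheses sum to at most $Y_t-2\Lambda\sqrt{Y_t}\le0$ on $\mathcal G_t$, and to at most $\Lambda^2$ otherwise. The stochastic integral has mean zero, because its integrand has bounded moments on $[\frac12,t_1]$. There is no drift before time $\frac12$, so $\E_\Q Y_{1/2}\le2ND$. Optional stopping and (\ref{eq:Q}) give
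\[
\Lambda^2\,\Q(\varrho\le t_1)\le\E_\Q Y_{\varrho\wedge t_1}\le2ND+2\log(1/\eps)\big(\Lambda^2e^{-bN/32}+2\cdot3^\Delta\Delta DN\big).
\]
Since $\Lambda^2=b^5N^2/(32\log(1/\eps))$, it follows that $\Q(\varrho\le t_1)\le C_2^\Delta D\log^2(1/\eps)/N$ for an absolute constant $C_2$.

If $\varrho>t_1$, then $|Z_{t_1}|\le\Lambda\eps\le N\eps$. There is no drift after $t_1$, so (\ref{eq:Q}) gives $\E_\Q|Z_1-Z_{t_1}|^2\le2\cdot3^\Delta\Delta DN\eps^2$. This increment exceeds $N\eps$ with probability at most $2\cdot3^\Delta\Delta D/N$. Outside these two exceptional events $|Z_1|\le2N\eps$, which proves (b). \qed

\end{document}
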